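# Critical Score-Error Exponents for Annealed Langevin Sampling of Smooth Log-Lipschitz Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-play Langevin samplers such as ZO-APMC use an inexact score whose error changes with the noise level. They return their last iterate, but their guarantees concern a time average. We determine how far these guarantees extend to the returned sample when the posterior potential is Lipschitz and smooth. With initial KL divergence $K$, Langevin time $T$, root-mean-square score error $\delta\le1$ and step size at most $\delta^2$, the worst-case relative Fisher information of the last iterate in dimension one is

$$\min\{1,\ KT^{-2/3}+K^{3/5}\delta^{4/5}+\delta^2T^{3/5}\},$$

up to logarithms of the step size, once $K$ and $T$ exceed a constant. The upper bound holds in dimension $d$ with an extra factor $d$, for steps at most $\delta^2/d$. For errors decaying in the Langevin time $t$, and steps $k^{-\omega}$ with $1/2<\omega<1$, there are two critical exponents. An error $O(t^{-\beta})$ forces the last iterate's Fisher information to vanish, for every such posterior and every finite-KL start, if and only if $\beta>3/10$. A uniform error $c/\sqrt t$ with $c<2$ always gives convergence in total variation, whereas an error $2\sqrt{\log\log t/t}$ can prevent even weak convergence of the time average.

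## 1 Introduction

Score-based generative models are widely used as priors for inverse problems. Annealed plug-and-play Monte Carlo (Sun et al., 2024) inserts a pre-trained score network into a Langevin iteration and lowers its noise level during the run. Its derivative-free version, ZO-APMC ([ZO]; see also Sahin et al., 2026a), also estimates the likelihood score from forward-model evaluations. Theorem 1 of [ZO] bounds the time-averaged relative Fisher information (FI), with the squared score error as an additive term. Theorem 2 of [ZO] gives weak convergence of the time-averaged law under schedules that make the squared errors integrable in time.

Two improvements would be useful. One is a guarantee for the last iterate, which is what the algorithm returns. The other is a weaker requirement on the decay of the score error. The obstacle to the first comes from annealing itself. Since the network changes with the noise level, its error can lift the sample slowly to a high potential and release it at a prescribed time. A time average barely registers this event, but the last iterate does.

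Our contributions, all for Lipschitz and smooth potentials, are the following:

- We construct examples in which the mean-square score error is amplified by $T^{3/5}$ in the last iterate. We prove an upper bound that matches them in $K$, $T$ and $\delta$, up to logarithms, for small steps (Theorems 1 and 2).
- We show that $3/10$ is the critical decay exponent for the last iterate's FI under steps $k^{-\omega}$, $1/2<\omega<1$. Failure at the critical exponent occurs for one fixed posterior and a uniformly small error (Theorem 3).
- We locate the decay needed for convergence in law within a factor of order $\sqrt{\log\log t}$. In particular, square-integrability of the error is unnecessary (Theorem 4).

The lower bounds concern Langevin iterations. They are not oracle lower bounds for arbitrary algorithms.

## 2 Background

**Problem setting.** The target is a posterior $\pi(x)\propto\ell(y|x)p(x)\propto e^{-V(x)}$ on $\mathbb R^d$. We write $\mathrm{FI}(\nu\|\pi)=\int\|\nabla\log(\nu/\pi)\|^2\,d\nu$ and study

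$$x_{k+1}=x_k+\gamma_k\big(-\nabla V(x_k)+e_k\big)+\sqrt2\,(B_{t_{k+1}}-B_{t_k}),\qquad t_k=\sum_{i<k}\gamma_i. \tag{1}$$

Here $0<\gamma_k\le1$, and $B$ is a Brownian motion for a filtration $(\mathcal F_t)$. The error $e_k$ is $\mathcal F_{t_k}$-measurable, with $\delta_k^2:=\mathbb E\|e_k\|^2<\infty$. We interpolate each step by keeping its drift fixed, and let $\nu_t$ be the law at time $t$.

For ZO-APMC,

$$e_k=\nabla V(x_k)-g_k+\alpha_k\mathcal S_\theta(x_k,\sigma_k),$$

where $g_k$ is the zeroth-order gradient estimate and $\mathcal S_\theta$ is the network. Thus $\delta_k$ includes estimator variance, smoothing bias, annealing bias and network error.

**Fisher information guarantees.** The analysis of Balasubramanian et al. (2022) bounds the time-averaged FI by $O(K/T+\delta^2+d\gamma)$ for a 1-smooth potential. Sun et al. (2024), [ZO] and Sahin et al. (2026a;b) follow this approach. Chewi et al. (2023) prove query lower bounds, and Chewi & Wibisono (2026) and Chen et al. (2026) improve query upper bounds using the proximal sampler. We know of no earlier matching bounds for the last iterate of (1) under score error.

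**Sensitivity to the drift.** Habring & Zach (2026) and Xin et al. (2026) analyze Langevin dynamics with moving targets under structural conditions, such as log-Sobolev inequalities. We assume no functional inequality. Cao et al. (2026) show that errors small in $L^p(\pi)$ can ruin Langevin sampling in high dimension. Our examples are one-dimensional, and their errors are small along the chain or uniformly. Recurrence thresholds for particular time-dependent drifts appear in Menshikov & Volkov (2008) and Gradinaru & Offret (2013), and our Theorem 4(b) is an example of that kind.

**Temporal Fisher information.** Our upper bound uses the fact that entropy production limits how quickly the law of an exact diffusion can change. This inequality is due to Nishiyama & Hasegawa (2025), and a differential form appears in Ito & Dechant (2020). We include a short proof in Lemma 1.

## 3 Main Results

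**Assumption 1** *$\|\nabla V\|\le1$, and $\nabla V$ is $1$-Lipschitz.*

**Remark 1.** Assumptions 1–5 of [ZO] imply this after rescaling space and time. They make both potentials smooth and the likelihood potential Lipschitz. Their Assumptions 3 and 5 also bound the prior score by $C\sigma+\varepsilon_\sigma+C/\sigma$.

Below, $C$ and $c_0$ denote positive absolute constants that may change between occurrences.

### 3.1 Finite-Horizon Bounds

Define $\eta_k=\delta_k+\sqrt{d\gamma_k}$ and

$$\Phi(K,T,\delta)=\min\{1,\ KT^{-2/3}+K^{3/5}\delta^{4/5}+\delta^2T^{3/5}\}.$$

**Theorem 1** *Let Assumption 1 hold, $T=t_N\ge1$, $K\ge\max\{1,\mathrm{KL}(\nu_0\|\pi)\}$ and $\Lambda=1+\log(1/\gamma_{N-1})$. For $u\in[1,T]$, let $\eta=\max\{\eta_k:k<N,\ t_{k+1}>T-u\}$. Then*

$$\mathrm{FI}(\nu_T\|\pi)\le C d^{1/3}u^{-2/3}\Big(K+\sum_{k<N}\gamma_k\eta_k^2\Big)+Cd\Lambda^3\eta^2u. \tag{2}$$

*In particular, if $\delta_k\le\delta\le1$ and $\gamma_k=\gamma\le\delta^2/d$, then $\mathrm{FI}(\nu_T\|\pi)\le Cd\Lambda^3\,\Phi(K,T,\delta)$.*

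**Theorem 2** *Let $\gamma_k=\gamma\le1$, $T=N\gamma\ge C$, $K\ge C$ and $\delta\ge0$. There are a target on $\mathbb R$ satisfying Assumption 1, an initial law with $\mathrm{KL}(\nu_0\|\pi)\le K$, and errors $e_k=e_k(x_k)$ with $\delta_k\le\delta$, such that*

$$\mathrm{FI}(\nu_T\|\pi)\ge c_0\,\Phi(K,T,\delta).$$

The proofs are in Appendices A.2 and A.4. Relative to the time average, the last iterate loses a factor $T^{1/3}$ on the initialization term and $T^{3/5}$ on the error term. At a fixed score accuracy, running longer eventually worsens the worst-case guarantee.

### 3.2 Critical Decay Rates

**Theorem 3** *Let $\gamma_k=(k+1)^{-\omega}$ with $1/2<\omega<1$.*

*(a) Suppose Assumption 1 holds, $\mathrm{KL}(\nu_0\|\pi)<\infty$, and $\delta_k=O(t_k^{-\beta})$ with $\beta>3/10$. Then $\mathrm{FI}(\nu_{t_k}\|\pi)\to0$.*

*(b) There are a target on $\mathbb R$ satisfying Assumption 1, an initial law of finite KL divergence, and errors with $\sup_x|e_k(x)|\le C(1+t_k)^{-3/10}$, such that $\limsup_k\mathrm{FI}(\nu_{t_k}\|\pi)\ge1/2$.*

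**Theorem 4** *Let $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$, and let $\nu_0$ be arbitrary.*

*(a) Suppose Assumption 1 holds and $e_k=e_k'+e_k''$, with both parts adapted. If $\|e_k'\|\le c/\sqrt{1+t_k}$ almost surely for some $c<2$, and $\sum_k\gamma_k\mathbb E\|e_k''\|^2<\infty$, then $\|\nu_t-\pi\|_{\mathrm{TV}}\to0$.*

*(b) Let $\pi(x)\propto(2+x^2)^{-1}$ on $\mathbb R$. Let $e_k=2\sqrt{\log\log t_k/t_k}$ for $t_k\ge3$, and $e_k=0$ earlier. Then $x_k\to\infty$ with positive probability, so neither $\nu_t$ nor its time average converges weakly to $\pi$.*

The proofs are in Appendices A.5 and A.6. Theorem 4(a) strengthens the conclusion of Theorem 2 of [ZO] to total variation convergence of the last iterate. It also allows errors for which the usual bound on the KL divergence is unbounded. With the steps of Theorem 3 and a finite-KL start, the example in Theorem 4(b) has $\mathrm{FI}(\nu_{t_k}\|\pi)\to0$, although its law does not converge to $\pi$.

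**Remark 2.** All our examples are runs of ZO-APMC. Take a constant likelihood, so that $g_k=0$ and $p=\pi$. Take $\alpha_k=1$, distinct noise levels $\sigma_k\le1$, and $\mathcal S_\theta(x,\sigma_k)=-V'(x)+e_k(x)$.

To check the assumptions of [ZO], let $Y$ have density proportional to $e^{-V(y)-(y-x)^2/2\sigma^2}$, so that $(\log p_\sigma)'(x)=-\mathbb EV'(Y)$. Integration by parts shows that $s^2=\mathbb E(Y-x)^2$ satisfies $s^2\le\sigma^2(1+s)$. Hence $|(\log p_\sigma)'-(\log p)'|\le s\le2\sigma$. Assumptions 1–5 of [ZO] therefore hold with $\varepsilon_{\sigma_k}=\sup|e_k|+2\sigma_k$.

## 4 Examples

**Intuition.** In time $T$, an error of size $\delta$ can lift the sample through a potential difference $H=\delta^2T$. It can also hold the sample within distance $1/\delta$ of a prescribed path. A gentle descent then accelerates the sample to speed $\delta\sqrt H$ without losing this control, so its arrival time at a cliff is determined to within $1/(\delta^2\sqrt H)$. Descending a cliff of height $H$ and slope one takes time $H$. Most of the mass is on the cliff simultaneously when $\delta^2H^{3/2}\gtrsim1$, that is, when $\delta\gtrsim T^{-3/10}$.

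**The potential.** Fix a large absolute constant $M$, and let the real number $n$ be sufficiently large in terms of $M$. Put

$$a=-100n^7,\qquad a'=40n^4,\qquad v(x)=n^{-1}e^{x/n^5}.$$

A *tooth of size $n$* is the following drift $b=-V'$ on $[a,a']$, or a translate of it:

$$b(a)=b(a')=0,\qquad b=v-n^{-3}\ \text{ on }[a+1,2n^3],\qquad b=1\ \text{ on }[2n^3+1,a'-1].$$

On the three remaining unit intervals, $b$ is linear. Thus $|b|\le1$ and $b$ is 1-Lipschitz. We require any extension to satisfy $b\ge0$ on $[a-n^4,a]$ and $b\le0$ on $[a',a'+n^4]$.

On the tooth, $b\ge-n^{-3}$ and $\int b_+\le42n^4$. Moreover, $b\le-0.99n^{-3}$ on $[a+1,-n^6]$. Consequently, for $x\in[a,a']$,

$$V(x)-V(a)\le n^{-3}(x-a),\qquad V(a')-V(a)\ge50n^4,\qquad \int_a^{a'}e^{V(a)-V}\le3n^3. \tag{3}$$

**The score error.** Choose a grid time $\theta\le101n^{10}$. Solve $\dot z=v(z)+n^{-3}$ backwards from $z(\theta)=0$ until $z$ reaches $a$, and set $z=a$ at earlier times. Let $z_k=z(t_k)$ for $t_k<\theta$, and $z_k=a'$ for $t_k\ge\theta$. Define

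$$e_k(x)=-(2M+6)\,n^{-3}\,\mathrm{clip}_{[-1,1]}(x-z_k),\qquad r(t)=\min\{n^3+n^{-3}(\theta-t),\,n^4\}. \tag{4}$$

If $\theta\ge100n^{10}$, then $z(0)=a$ and $r(0)=n^4$.

**Proposition 1** *Run (1) with the errors (4), starting from $|x_0-z(0)|\le r(0)/2$.*

*(a) With probability at least $0.9$, $x_k\in[2n^4,38n^4]$ whenever $t_k-\theta\in[12n^4,18n^4]$.*

*(b) If $\theta\le n^6/1000$, then (a) also holds with $e_k\equiv0$.*

*(c) If $\theta\ge100n^{10}$, then with probability at least $1-e^{-n}$, $|x_k-a'|\le n^4/2$ whenever $t_k\in[200n^{10},201n^{10}]$.*

The proof, in Appendix A.3, uses the values of $b$ and $e_k$ only on $[a-n^4,a'+n^4]$. Theorem 2 sends part of the mass through one tooth. Theorem 3(b) sends the sample through infinitely many.

## 5 Conclusion

For smooth Lipschitz potentials, the guarantees of ZO-APMC extend to the returned sample at a polynomial price, and our examples show that this price is necessary. Several questions remain. We have not optimized the dimension or logarithmic factors in Theorem 1, or closed the $\sqrt{\log\log t}$ gap in Theorem 4. The error terms of Theorem 2 and the example of Theorem 3(b) use a network that changes with the noise level. Freezing the noise level may permit better exponents.

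# A Appendix: Proofs

**Notation.** Write $\mathrm{FI}(\nu)=\mathrm{FI}(\nu\|\pi)$ and $W=\sqrt2B$. Let $P_t$ be the semigroup of the exact diffusion $dX_t=-\nabla V(X_t)\,dt+dW_t$, and $\mathcal L$ its generator. We use the convexity and weak lower semicontinuity of FI.

The interpolation of (1) satisfies $dx_t=(-\nabla V(x_t)+\Delta_t)\,dt+dW_t$, where $\Delta_t=e_k+\nabla V(x_t)-\nabla V(x_{t_k})$ on step $k$. By Assumption 1,

$$\|\Delta_t\|_{L^2}\le\delta_k+\gamma_k(1+\delta_k)+\sqrt{2d\gamma_k}\le3\eta_k. \tag{5}$$

Girsanov's theorem and data processing give, for every law $\mu$ and $s\le t$,

$$\mathrm{KL}(\nu_t\|\mu P_{t-s})\le\mathrm{KL}(\nu_s\|\mu)+\tfrac14\int_s^t\mathbb E\|\Delta_\tau\|^2\,d\tau. \tag{6}$$

In A.1 and A.2 we may assume that $V$ is smooth, with bounded derivatives of every positive order. Indeed, Gaussian mollification preserves Assumption 1 and approximates $V$ and $\nabla V$ uniformly. With the chain held fixed, it changes $\delta_k$, the initial KL divergence and $\sqrt{\mathrm{FI}(\nu_T)}$ by arbitrarily small amounts.

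## A.1 Lemmas

**Lemma 1** *If $d\mu/d\pi\le e^\lambda$ with $\lambda\ge1$, then $\mathrm{FI}(\mu P_t)\le\lambda^{3/2}/t$.*

*Proof.* By approximation and lower semicontinuity, assume that $h_0=d\mu/d\pi$ is a positive constant plus a nonnegative $C_c^\infty$ function. Then $h=P_th_0$ is bounded away from zero and has bounded derivatives on bounded time intervals, which justifies the integrations by parts below.

Put $w=\mathcal Lh/h$, $I=\int w^2h\,d\pi$ and $F=\mathrm{FI}(\mu P_t)$. We have

$$I'=\int\big(2w\,\mathcal L(wh)-w^2\mathcal Lh\big)\,d\pi=-2\int h\|\nabla w\|^2d\pi,\qquad I=-\int\langle\nabla w,\nabla h\rangle\,d\pi.$$

Cauchy–Schwarz gives $I^2\le-I'F/2$. If $I(t)>0$, it follows that $(1/I)'\ge2/F$ on $[0,t]$. Since $\int_0^tF\le\mathrm{KL}(\mu\|\pi)\le\lambda$ and $\int_0^t1/F\ge t^2/\int_0^tF$, we obtain $I(t)\le\lambda/(2t^2)$. Finally,

$$F=-\int wh\log h\,d\pi\le\Big(I\int h\log^2h\,d\pi\Big)^{1/2}\le\sqrt{I(\lambda^2+1)}\le\lambda^{3/2}/t.\qquad\square$$

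Call a Markov kernel $Q(x,dy)=\kappa(x,y)\pi(dy)$ *$R$-regular* if $\xi(x,y)=\nabla_y\log\kappa(x,y)$ satisfies $\int e^{\|\xi\|^2/R^2}Q(x,dy)\le C$ for all $x$. For $(X,Y)\sim\mu(dx)Q(x,dy)$, differentiation under the integral gives

$$\mathrm{FI}(\mu Q)=\mathbb E\big\|\mathbb E[\xi(X,Y)\mid Y]\big\|^2\le CR^2. \tag{7}$$

**Lemma 2** *For $0<s\le1$, both $P_s$ and the kernel $\mathcal N(x,sI)$ are $C\sqrt{d/s}$-regular.*

*Proof.* For the Gaussian kernel, $\xi=-(y-x)/s+\nabla V(y)$, and the claim is immediate.

Let $\kappa_s$ be the density of $P_s$ with respect to $\pi$, and put $\tau=s/2$. Since $\nabla^2V\succeq-I$, the reverse local log-Sobolev inequality (Bakry et al., 2014, Theorem 5.5.2) states that

$$P_\tau(g\log g)-P_\tau g\log P_\tau g\ge\frac{1-e^{-2\tau}}2\,\frac{\|\nabla P_\tau g\|^2}{P_\tau g}.$$

Apply it to $g=\kappa_\tau(x,\cdot)$, which is bounded by the Gaussian heat kernel estimate. For the diffusion started at $x$, reversibility yields

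$$\|\xi(x,X_s)\|^2\le\frac4s\,\mathbb E[\Sigma\mid X_s],\qquad \Sigma=\log\frac{\kappa_\tau(x,X_\tau)}{\kappa_s(x,X_s)}.$$

Let $q_t$ and $\varphi_t$ be the Lebesgue densities of $X_t$ and $\mathcal N(x,2tI)$. Then

$$\Sigma\le\log\frac{q_\tau}{\varphi_\tau}(X_\tau)+\log\frac{\varphi_s}{q_s}(X_s)+\frac d2\log2+\frac{\|X_s-x\|^2}{4s}+\|X_s-X_\tau\|.$$

The exponential of the first term has mean at most $e^{\tau/2}$, by Girsanov's theorem and $\|\nabla V\|\le1$. The exponential of the second has mean one. The last two terms are at most $1+\|B_s\|^2/s$ and $1+\|B_s-B_\tau\|^2/\tau$. Hölder's inequality gives $\mathbb Ee^{\Sigma/(16d)}\le C$, and conditional Jensen finishes the proof. $\square$

**Lemma 3** *For $t\ge1/2$, $\mathrm{FI}(\mu P_t)\le Cd^{1/3}t^{-2/3}(1+\mathrm{KL}(\mu\|\pi))$.*

*Proof.* Let $h=d\mu/d\pi$, $A_0=\{h\le e\}$ and $A_j=\{e^j<h\le e^{j+1}\}$ for $j\ge1$. Put $q_j=\mu(A_j)$. The conditional law $\mu_j=\mu(\cdot\mid A_j)$ has density at most $e^{\lambda_j}$ with respect to $\pi$, where $\lambda_j=j+1+\log(1/q_j)$. Lemmas 1 and 2 and (7) give

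$$\mathrm{FI}(\mu_jP_t)\le\min\{\lambda_j^{3/2}/t,\ Cd\}\le Cd^{1/3}t^{-2/3}\lambda_j.$$

We have $\sum_j jq_j\le\mathrm{KL}(\mu\|\pi)+1$. Comparison with the law $(2^{-j-1})_{j\ge0}$ gives $\sum_jq_j\log(1/q_j)\le\sum_j(j+1)q_j$. Convexity of FI concludes the proof. $\square$

**Lemma 4** *If $Q$ is $R$-regular and $\mathrm{KL}(\mu_1\|\mu_0)\le\zeta^2$ with $\zeta>0$, then*

$$\big|\sqrt{\mathrm{FI}(\mu_1Q)}-\sqrt{\mathrm{FI}(\mu_0Q)}\big|\le CR\,\zeta\sqrt{\log(e+1/\zeta)}.$$

*Proof.* Let $R'=2R\sqrt{\log(e+1/\zeta)}$ and $\xi'=\xi\,\mathbf 1\{\|\xi\|\le R'\}$. Replacing $\xi$ by $\xi'$ in (7) changes each square root by at most $CR\zeta$.

Put $\bar\mu=\mu_0+\mu_1$ and $\psi_{i,y}(x)=\sqrt{\kappa(x,y)\,(d\mu_i/d\bar\mu)(x)}$. On $L^2(\bar\mu)$ define

$$F_y(\psi)=\|\psi\|^{-1}\int\xi'(x,y)\psi(x)^2\,\bar\mu(dx),\qquad F_y(0)=0.$$

This map is continuous, and its derivative away from zero has norm at most $3R'$. It is therefore $3R'$-Lipschitz.

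The truncated square root for $\mu_i$ is the $L^2(\pi)$ norm of $y\mapsto F_y(\psi_{i,y})$. Moreover,

$$\int\|\psi_{1,y}-\psi_{0,y}\|^2\,\pi(dy)=\int\big(\sqrt{d\mu_1}-\sqrt{d\mu_0}\big)^2\le\zeta^2.$$

The two truncated square roots thus differ by at most $3R'\zeta$. $\square$

**Lemma 5** *Let $X\sim\rho$ and $Y=X-s\nabla V(X)+\sqrt{2s}Z\sim\tilde\rho$, where $s\le1$ and $Z$ is an independent standard Gaussian. Then $\sqrt{\mathrm{FI}(\tilde\rho)}\le\sqrt{\mathrm{FI}(\rho)}+C\sqrt{ds}$.*

*Proof.* Assume $\mathrm{FI}(\rho)<\infty$. For a test function $\phi$, write

$$\nabla\phi(Y)=(I-s\nabla^2V(X))\nabla\phi(Y)+s\nabla^2V(X)\nabla\phi(Y).$$

Take expectations, and integrate the first term by parts in $X$ and the second in $Z$. This identifies the score of $\tilde\rho$:

$$\nabla\log\frac{\tilde\rho}\pi(Y)=\mathbb E\Big[\nabla\log\frac\rho\pi(X)+\nabla V(Y)-\nabla V(X)-\sqrt{s/2}\,\nabla^2V(X)Z\ \Big|\ Y\Big].$$

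Take $L^2$ norms and use Assumption 1. $\square$

## A.2 Proof of Theorem 1

We replace the end of the run by the exact diffusion, one dyadic scale at a time. Put $s_0=\gamma_{N-1}/2$ and $T'=T-s_0$. Let $s_{j+1}=\min\{2s_j,u/2\}$, stopping at $s_J=u/2$, and define

$$\rho_j=\nu_{T'-s_j}P_{s_j}.$$

All the times involved lie in $[T-u,T]$.

**Largest scale.** By (5), (6) with $\mu=\pi$, and Lemma 3, $\mathrm{FI}(\rho_J)$ is at most the first term of (2).

**Intermediate scales.** The laws $\rho_j$ and $\rho_{j+1}$ result from applying $P_{s_j}$ to $\nu_{T'-s_j}$ and $\nu_{T'-s_{j+1}}P_{s_{j+1}-s_j}$, respectively. By (6), the KL divergence of the first input from the second is at most $C\eta^2s_j$.

Apply Lemma 4 to the final kernel $P_{\min\{s_j,1\}}$, using data processing for the preceding part. Since $\eta^2s_j\ge\gamma_{N-1}^2/2$,

$$\big|\sqrt{\mathrm{FI}(\rho_j)}-\sqrt{\mathrm{FI}(\rho_{j+1})}\big|\le C\eta\sqrt{d\Lambda}\,\max\{1,\sqrt{s_j}\}.$$

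The sum over $j$ is at most $C\eta\sqrt{d\Lambda}\,(\Lambda+\sqrt u)$.

**Last half-step.** Let $X\sim\rho_0$, and let $Z$ be an independent standard Gaussian. Define

$$\mu_1=\mathrm{Law}\big(x_{T'}+s_0(-\nabla V(x_{T'})+\Delta_{T'})+\sqrt{s_0}Z\big),\qquad \mu_0=\mathrm{Law}\big(X-s_0\nabla V(X)+\sqrt{s_0}Z\big).$$

The chain rule, convexity of KL and (6) give

$$\mathrm{KL}(\mu_1\|\mu_0)\le\mathrm{KL}(\nu_{T'}\|\rho_0)+\tfrac{s_0}2\,\mathbb E\|\Delta_{T'}\|^2\le C\eta^2s_0.$$

Convolution with $\mathcal N(0,s_0I)$ sends $\mu_1$ to $\nu_T$, and sends $\mu_0$ to the law $\tilde\rho_0$ of Lemma 5. Lemmas 2, 4 and 5 therefore give $\sqrt{\mathrm{FI}(\nu_T)}\le\sqrt{\mathrm{FI}(\rho_0)}+C\eta\sqrt{d\Lambda}$.

Together, these estimates yield

$$\mathrm{FI}(\nu_T)\le2\,\mathrm{FI}(\rho_J)+Cd\Lambda^3\eta^2u, \tag{8}$$

which proves (2).

For the last assertion, $\eta_k\le2\delta$. Choosing $u=\min\{T,(K/\delta^2+T)^{3/5}\}$ in (2) gives the three-term sum in $\Phi$. Choosing $u=1$ in (8), and using $\mathrm{FI}(\rho_J)\le Cd$ from (7), gives the cap. $\square$

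## A.3 Proof of Proposition 1

Put $m=Mn^{-3}$ and $\Omega(t)=\sup_{0\le s\le t}\{|W_t-W_s|-m(t-s)\}$.

**A noise bound.** For $t$ in an interval $[\tau,\tau+m^{-2}]$, we have $\Omega(t)\le\Omega(\tau)+2\sup_{s\in[\tau,t]}|W_s-W_\tau|$. Exponential martingales give, for $h>0$,

$$\mathbb P\Big(\sup_{[\tau,\tau+m^{-2}]}\Omega>h\Big)\le2e^{-mh/2}+2e^{1-mh/4}\le8e^{-mh/4}. \tag{9}$$

**A pathwise bound.** Suppose $y_{k+1}=y_k+\gamma_kd_k\pm(W_{t_{k+1}}-W_{t_k})$, with a fixed sign. Suppose also that, for all $k<l$, $d_k\le3$, and $d_k\le-2m$ whenever $y_k\ge1$. Then

$$y_l\le\max\{y_0-mt_l,\ 5\}+\Omega(t_l). \tag{10}$$

Indeed, if $k<l$ is the last index with $y_k<1$, then

$$y_l\le4-2m(t_l-t_{k+1})+|W_{t_l}-W_{t_k}|\le5+\Omega(t_l).$$

If there is no such index, sum the recursion from zero. We apply (10) inductively in $l$.

**The drift near the path.** While $z$ moves, $\frac d{dt}(n^5/v(z))=-\dot z/v(z)\le-1$. Hence

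$$v(z(t))/n^5\le1/(n^6+\theta-t).$$

This also holds while $z=a$, since $v(a)\le e^{-100n^2}$.

Let $t_k<\theta$ and $|x-z_k|\le r(t_k)$. Then $x\in[a-n^4,n^3]$, and

$$|v(x)-v(z_k)|\le2v(z_k)r(t_k)/n^5\le2n^{-3}.$$

The average velocity $\dot z_k=(z(t_{k+1})-z(t_k))/\gamma_k$ is within $2n^{-3}$ of $v(z_k)$. Also, $b(x)\ge v(x)-2n^{-3}$, and $b(x)\le v(x)$ if $x\ge a$. Therefore

$$b(x)-\dot z_k\ge-6n^{-3},\qquad\text{and}\qquad b(x)-\dot z_k\le6n^{-3}\ \text{ if }x\ge a. \tag{11}$$

**Tracking until time $\theta$.** Divide $[0,\theta]$ into intervals of length at most $m^{-2}$, counting full intervals backwards from $\theta$. By (9), the event that $\Omega(t)\le r(t)/2$ throughout fails with probability at most

$$8\sum_{i\ge0}e^{-M(1+i/M^2)/8}+8(101M^2n^4+1)e^{-Mn/8}\le0.05,$$

for $M$ and then $n$ large. On this event, (4) and (11) allow us to apply (10) to both sequences $y_k=\pm(x_k-z(t_k))$. Since $r(0)/2-mt\le r(t)/2$, induction gives $|x_k-z(t_k)|\le r(t_k)$. In particular, $|x_k|\le n^3$ when $t_k=\theta$.

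Under the hypothesis of (b), the interval $z(t)\pm r(t)$ lies to the right of $a$, and $r(0)/2\le0.51n^3$. Doob's inequality gives $\sup_{t\le\theta}|W_t|\le0.4n^3$ with probability at least $79/80$. With $e_k=0$, induction using (11) gives

$$|x_k-z(t_k)|\le(0.51+0.006+0.4)n^3\le n^3.$$

**Descending the cliff.** From time $\theta$ on, with or without the errors, the total drift lies in $[1/(2n),2]$ on $[-2n^3,39n^4]$. It is at least one on $[3n^3,39n^4]$.

With probability $1-o(1)$, the oscillation of $W$ on $[\theta,\theta+18n^4]$ is at most $n^3/2$. For $t=t_k-\theta\in[0,18n^4]$, induction then gives

$$-1.5n^3+t/(2n)\le x_k\le1.5n^3+2t.$$

Thus $x_k\ge3n^3$ once $t\ge9n^4$, and the drift is subsequently at least one. For $t\in[12n^4,18n^4]$ we obtain $2n^4\le x_k\le38n^4$. This proves (a) and (b).

**Reaching the next valley.** By (9), $\Omega\le n^4/4$ on $[0,201n^{10}]$ with probability at least $1-e^{-n}$. Since $z_k\in[a,a']$, applying (10) to $x_k-a'$ and $a-x_k$ gives

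$$a-3n^4/4\le x_k\le a'+n^4/2$$

throughout this period. From time $\theta$ on, (10) also applies to $a'-x_k$, because $b\ge-n^{-3}$ on $[a-n^4,a']$. Its initial value is at most $101n^7\le99n^{10}m$. Hence $a'-x_k\le5+n^4/4$ for $t_k\in[200n^{10},201n^{10}]$, proving (c). $\square$

## A.4 Proof of Theorem 2

**Mass on the cliff forces large FI.** In the coordinates of a tooth, we claim that

$$\nu([2n^4,38n^4])\ge0.8q\quad\text{and}\quad\nu([n^4,39n^4])\le1.1q\quad\Longrightarrow\quad\mathrm{FI}(\nu)\ge q/2. \tag{12}$$

Let $\phi$ be one on the first interval, zero outside the second, and linear in between. On its support, $V'=-1$. If $\mathrm{FI}(\nu)$ is finite, Cauchy–Schwarz and integration by parts give

$$\sqrt{1.1q\,\mathrm{FI}(\nu)}\ge\Big|\int\phi\,(\log(\nu/\pi))'\,d\nu\Big|=\Big|\int(\phi+\phi')\,d\nu\Big|\ge(0.8-1.1n^{-4})q.$$

This proves (12).

**The instance.** Put $n_-=(T/101)^{1/10}$ and $n_+=(1000T)^{1/6}$. Given $n\in[n_-,n_+]$ and $q\in(0,1]$, choose a grid time $\theta$ with $T-\theta\in[12n^4,13n^4]$.

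Translate a tooth and its path $z$ so that its left endpoint $a$ is large and positive. Set $b=\min\{x,1,a-x\}$ on $[0,a]$, and $b=-\min\{1,x-a'\}$ beyond $a'$. Extend $V$ evenly, with $V(a)=0$. Assumption 1 holds, and $\int e^{-V}\le7n^3$ by (3).

Multiply the errors (4) by $\min\{1,x_+\}$, and take

$$\nu_0=(1-q)\,\mathrm{Unif}[-a-n^3/2,\,-a]+q\,\mathrm{Unif}[z(0),\,z(0)+n^3/2].$$

The total drift has magnitude at most two. For $a$ large enough, the first component therefore reaches $(0,\infty)$ by time $T$ with probability at most $q/10$. Proposition 1, (12), (3) and convexity of KL give

$$\mathrm{FI}(\nu_T)\ge q/2,\qquad\delta_k^2\le Cqn^{-6},\qquad\mathrm{KL}(\nu_0\|\pi)\le4+101qn^4.$$

If $n=n_-$, then $z(0)=a$, and the KL divergence is at most $4$. If $n=n_+$, Proposition 1(b) lets us set all errors to zero.

**Parameters.** For small $c_0$, each of the following choices respects the bounds $K$ and $\delta$. The last two are needed only when $\delta>0$.

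1. $n=n_+$ and $q=\min\{1,c_0KT^{-2/3}\}$, with zero errors.
2. $n=n_-$ and $q=\min\{1,c_0\delta^2T^{3/5}\}$.
3. $n=(K/\delta^2)^{1/10}$ and $q=\min\{1,c_0K^{3/5}\delta^{4/5}\}$, provided that $n\in[n_-,n_+]$.

If the third value of $n$ is below $n_-$, then $K^{3/5}\delta^{4/5}\le\delta^2T^{3/5}$. If it is above $n_+$, then $K^{3/5}\delta^{4/5}=K/n^4\le KT^{-2/3}$. The best available choice thus gives a constant multiple of $\Phi$. $\square$

## A.5 Proof of Theorem 3

**(a)** We may assume $\beta<1/2$. Since $\gamma_k=O(1/t_k)$, we have $\eta_k=O(t_k^{-\beta})$, $\sum_{k<N}\gamma_k\eta_k^2=O(T^{1-2\beta})$ and $\Lambda=O(\log T)$. Taking $u=T^{3/5}$ in (2) gives

$$\mathrm{FI}(\nu_T)=O\big(T^{3/5-2\beta}\log^3T\big)\to0.$$

**(b)** Place teeth of sizes $n_j=2^jn_0$, $j\ge0$, end to end, where $n_0$ is a large constant. Let $a_j$ be their left endpoints, and set $b=\min\{1,a_0-x\}$ to the left of $a_0$. Neighboring teeth satisfy the required sign conditions. Assumption 1 holds, and $e^{-V}$ is integrable by (3). Let $\nu_0$ be uniform on $[a_0,a_0+1]$.

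Divide time into consecutive stages. Stage $j$ uses (4) for tooth $j$, with time measured from the start of the stage. Its time $\theta$ is the first grid time at least $100n_j^{10}$, and it ends at the first grid time at least $200n_j^{10}$. The total time elapsed by its end is at most $201n_j^{10}$. Hence $\sup|e_k|\le C(1+t_k)^{-3/10}$.

By Proposition 1(c), with probability at least $1-\sum_je^{-n_j}\ge0.9$, every stage $j$ starts within $n_j^4/2$ of $a_j$. Proposition 1(a) then supplies a deterministic grid time in every stage at which (12) applies with $q=1$. $\square$

## A.6 Proof of Theorem 4

**(a)** In this part, subscripts on $x$ denote continuous time. By the estimate in (5) and $\sum\gamma_k^2<\infty$, we can write $\Delta_t=\Delta_t'+\Delta_t''$, where

$$\|\Delta'_t\|\le c/\sqrt t,\qquad\mathbb E\int_0^\infty\|\Delta_t''\|^2dt<\infty.$$

**Removing the square-integrable part.** Given $\epsilon>0$, choose $T_0\ge1$ so that $\int_{T_0}^\infty\|\Delta''_t\|^2dt$ reaches $\epsilon^2$ with probability at most $\epsilon$. If it does, switch to the exact diffusion at that moment. A Girsanov change of measure removes the remaining $\Delta''$ after $T_0$, at a cost of at most $\epsilon$ in total variation. It thus suffices to treat $\Delta''=0$ after $T_0$.

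Let $D$ be the closed unit ball. For the exact diffusion started at $x$, let $\tau=\min\{j\in\mathbb N,\ j\ge1:X_j\in D\}$, with expectation $\mathbb E_x^0$. We use three standard facts.

1. Kac's formula gives $\int_D\mathbb E^0_x\tau\,\pi(dx)\le1$. Positivity of the transition density then gives $\mathbb E_x^0\tau<\infty$ for almost every $x$.
2. Ergodicity gives $\sup_{x\in D}\|P_t(x,\cdot)-\pi\|_{\mathrm{TV}}\to0$.
3. An Itô process with noise $W$ and drift bounded by $3$ has, after unit time, a density bounded by a constant depending only on $d$ (Gyöngy, 1986; Aronson, 1967). Hence $\nu_t\le C_V\pi$ on $D$ for $t\ge T_0+1$, where $C_V$ does not depend on $t$.

Fix an integer $j\ge T_0+1$ and condition on $\mathcal F_j$. Let $\tau_j$ be the waiting time until the next visit to $D$ at an integer time. Let $\mathbb P^0$ be the measure that removes $\Delta'$ after time $j$, and let $\mathcal E_t=d\mathbb P/d\mathbb P^0$ on $\mathcal F_{j+t}$.

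**The process returns.** Under $\mathbb P$, $\log\mathcal E_t$ is a martingale of variance $O(\log t)$ plus a term at most $(c^2/4)\log(1+t)$. For $c^2/4<\alpha<1$, it follows that

$$\mathbb P(\tau_j>t\mid\mathcal F_j)\le\mathbb P(\mathcal E_t>t^\alpha\mid\mathcal F_j)+t^{\alpha-1}\,\mathbb E^0_{x_j}\tau\longrightarrow0.$$

Thus $D$ is visited at infinitely many integer times, almost surely.

**Long excursions stop occurring.** Fix a small $\vartheta>0$. Put $S=\min\{\tau_j,\vartheta j\}$ and $U=\sup_{t\le S}|\mathcal E_t-1|$. The Burkholder–Davis–Gundy inequality gives

$$\mathbb E^0U^4\le Cj^{-2}\,\mathbb E^0[S^2(1+U)^4]\le Cj^{-2}\,\mathbb E^0S^2+C\vartheta^2\,\mathbb E^0U^4.$$

The last term is finite, and it can be absorbed when $\vartheta$ is small. Since $\mathcal E_S\le2+U^4$,

$$\mathbb P(\tau_j>\vartheta j\mid\mathcal F_j)\le2\,\mathbb P^0(\tau_j>\vartheta j)+\mathbb E^0U^4\le C\,\mathbb E^0_{x_j}\min\{1,\tau^2/(\vartheta j)^2\}.$$

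Now $\sum_{j\ge1}\min\{1,\tau^2/(\vartheta j)^2\}\le2\tau/\vartheta$. Facts 1 and 3 imply

$$\sum_{j\ge T_0+1}\mathbb P(x_j\in D,\ \tau_j>\vartheta j)\le CC_V/\vartheta<\infty.$$

By Borel–Cantelli, every sufficiently late visit, at a time $j$, is followed by another within time $\vartheta j$.

**Convergence.** Consequently, the probability of visiting $D$ during $[(1-2\vartheta)t,(1-\vartheta)t]$ tends to one. Removing $\Delta'$ on $[(1-2\vartheta)t,t]$ costs at most $C\sqrt\vartheta$ in total variation, by Girsanov's theorem and Pinsker's inequality. Under the resulting measure, apply the strong Markov property at the first such visit, followed by fact 2. We obtain

$$\limsup_{t\to\infty}\|\nu_t-\pi\|_{\mathrm{TV}}\le C\sqrt\vartheta.$$

Letting $\vartheta\to0$ proves (a).

**(b)** The potential $V=\log(2+x^2)$ satisfies Assumption 1, and $V'(x)\le2/x$ for $x>0$. Let $\psi(t)=\sqrt{t\log\log t}$, and let $k_0$ be the first index with $t_{k_0}\ge3$. Define

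$$\Xi=\sup_{k\ge k_0}\Big\{\psi(t_k)-\sum_{i=k_0}^{k-1}\gamma_i\Big(e_i-\frac2{\psi(t_i)}\Big)-(W_{t_k}-W_{t_{k_0}})\Big\}.$$

The sum is $(4+o(1))\psi(t_k)$, while $|W_t|\le(2+o(1))\psi(t)$ by the law of the iterated logarithm. Thus $\Xi$ is finite almost surely.

It is independent of $x_{k_0}$, whose density is everywhere positive, so $\mathbb P(x_{k_0}\ge\Xi)>0$. On this event, induction in (1) gives $x_k\ge\psi(t_k)$ for every $k\ge k_0$. Fluctuations within a step are almost surely $O(\sqrt{\log t_k})$, so the interpolation also escapes. Neither the laws $\nu_t$ nor their time averages are tight. $\square$
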